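# THE LIMITING PROBABILITY OF A SADDLE POINT IN SAMPLED OPTIMIZATION PROBLEMS WITH CONCAVE KINKS

Claude

*Autonomous unpublished manuscript*

## FOREWORD

The Lagrangian of a stochastic optimization problem can have a nondegenerate saddle point while its sampled versions have none, however large the sample. This paper computes the limiting probability that they have one. The sampling is independent, the constraints are smooth, and the criterion is a minimum of finitely many smooth functions. The distribution has compact support and satisfies density and transversality conditions where these functions tie. The limit is a ratio of two determinants and can be any number in $(0,1]$. It also yields the limit law of the least quadratic penalty that restores a saddle point.

## INTRODUCTION

Section 5 of Dupačová and Wets (1987) shows that saddle points of sampled Lagrangians are consistent, provided they exist. It also gives conditions for their asymptotic normality in the convex and the differentiable cases. We determine how much of this survives for criteria $f_0=\min_j g_j$ with smooth $g_j$, which occur in clustering and in robust regression. The notation follows that paper, with $P^\nu$ the empirical measure.

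Let $A$ be the Jacobian of the constraints at the solution, and $H$ the Hessian in $x$ of the limit Lagrangian. Let $K$ be the matrix obtained instead by differentiating twice *under* the expectation sign. Suppose that the ties among the $g_j$ are regular (Assumption 2.1) and that the limit problem is nondegenerate (Assumption 2.2). Theorem 2.5 then says that the probability that a saddle point exists tends to

$$\pi=\frac{\det(AK^{-1}A^T)}{\det(AH^{-1}A^T)} .$$

For example, when two symmetrically placed cluster centers are fitted to uniform data, $\pi=1/2$.

## 1 SADDLE POINTS, A BALLOT THEOREM

Consider the problem

$$\text{minimize } Ef_0(x)=E\{f_0(x,\xi)\}\quad\text{subject to } c(x)=0,\ x\in X\subset R^n, \tag{1.1}$$

where $c:R^n\to R^m$ and $1\le m\le n$. Inequalities are treated in Remark 2.6. Let $\xi_1,\xi_2,\dots$ be independent with law $P$. Write $\mu$ for their joint law and $E^\nu$ for the average over the first $\nu$ of them. The Lagrangians are

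$$L(x,y)=Ef_0(x)+y\cdot c(x),\qquad L^\nu(x,y)=E^\nu f_0(x)+y\cdot c(x).$$

A pair $(x,y)\in X\times R^m$ is a saddle point of $L^\nu$ if and only if $c(x)=0$ and $x$ minimizes $L^\nu(\cdot,y)$ on $X$.

The asymptotic theory of Huber (1967), King and Rockafellar (1993) and Shapiro (1993) concerns minimizers and solutions of first-order conditions. So does the analysis of $k$-means by Pollard (1982), where the surface integrals that separate $H$ from $K$ already appear. A saddle point is more than a minimizer, since its multiplier certifies global optimality. Under a constraint qualification, convex problems have one. Smooth problems inherit one from a nondegenerate limit, because their Hessians converge uniformly; compare Mei, Bai and Montanari (2018).

For other problems there are bounds on duality gaps, see Aubin and Ekeland (1976) and Chamon et al. (2023), and Rockafellar (1974) removes the gap by a penalty. Wang, Díaz and Jiang (2026) show that nonsmooth empirical criteria can have spurious local minimizers. We know of no earlier determination of the probability that a saddle point exists. For the class described above we find (i) its limit, (ii) the limit law of the saddle point given that it exists, and (iii) the limit law of the penalty needed to produce one.

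We begin with the model that describes $L^\nu$ at distances of order $1/\nu$ from a solution. For points $(a_i,s_i)\in R^n\times[-1,\infty)$ put

$$Z(h)=\sum_i(a_i\cdot h-s_i)_+ . \tag{1.2}$$

The letter $C$ denotes constants that may change from line to line.

**LEMMA 1.1** *Let the $(a_i,s_i)$ form a Poisson process, or a finite family of independent points. Suppose that, for some $M\ge1$, $|a_i|\le M$ and the expected number of points with $s_i\le u$ is at most $Mu$ for all $u\ge1$. Then for $\eta>0$ and $\rho\ge1$,*

$$\operatorname{Prob}\Big\{\sup_{|h|\ge\rho}|Z(h)-EZ(h)|/|h|^2>\eta\Big\}\le C(\eta,M,n)/\rho .$$

PROOF Consider a shell $u\le|h|\le2u$ with $u\ge1$. The number $N$ of points with $s_i\le2Mu$ has mean and variance $O(u)$, and $Z$ is $MN$-Lipschitz on the shell. Hence, outside an event of probability $O(1/u)$, $Z-EZ$ is $Cu$-Lipschitz there. Also $\operatorname{var}Z(h)=O(u^3)$.

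Take an $\eta u/(2C)$-net of the shell, of cardinality independent of $u$. By Chebyshev's inequality, $|Z-EZ|\le\eta u^2/2$ on the net, except with probability $O(1/u)$. Now sum over $u=\rho,2\rho,4\rho,\dots$ □

**THEOREM 1.2** *Let $\lambda$ be a finite, compactly supported measure on $R^n$, invariant under $a\mapsto-a$, and put $\Lambda=\frac12\int aa^T\lambda(da)$. Let the $(a_i,s_i)$ form a Poisson process on $R^n\times(0,\infty)$ with intensity $\lambda(da)\,ds$. If $K$ is symmetric and $H=K-\Lambda$ is positive definite, then*

$$\operatorname{Prob}\{Z(h)\le\tfrac12h^TKh\ \text{ for all }h\in R^n\}=\frac{\det H}{\det K}.$$

This is a multidimensional relative of the ballot theorems of Takács (1967) and Kallenberg (1999). One-dimensional events of this kind occur for sticky particles, see Vysotsky (2008). The proof combines stationarity with Aleksandrov's device of applying the area formula on a contact set, see Gilbarg and Trudinger (1983), Section 9.1.

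PROOF Call the probability $q$, and discard the points with $a_i=0$. Put $\Phi(h)=\frac12h^TKh-Z(h)$. By symmetry of $\lambda$, $EZ(h)=\frac12h^T\Lambda h$. Lemma 1.1 therefore gives

$$\Phi(h)=\tfrac12h^THh+o(|h|^2)\quad\text{a.s. as }|h|\to\infty. \tag{1.3}$$

Let $\Gamma$ be the set of points at which an affine minorant of $\Phi$ touches $\Phi$.

Fix $h_0$. Almost surely $Z$ is differentiable at $h_0$, and $Z(h_0+h)-Z(h_0)-\nabla Z(h_0)\cdot h$ is again of the form (1.2). Each point $(a,s)$ is replaced by

$$(a,\ s-a\cdot h_0)\ \text{ if } s>a\cdot h_0,\qquad(-a,\ a\cdot h_0-s)\ \text{ if } s<a\cdot h_0 .$$

This map preserves $\lambda(da)\,ds$. Hence $\operatorname{Prob}\{h_0\in\Gamma\}=q$ for every $h_0$.

At a point of $\Gamma$ the convex function $Z$ is touched from above by a smooth function, so it is differentiable there. Thus $\Gamma$ avoids the locally finite family of hyperplanes $a_i\cdot h=s_i$, and off these hyperplanes $\nabla^2\Phi=K$.

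The points of $\Gamma$ with $\nabla\Phi=v$ are the minimizers of $\Phi(h)-v\cdot h$. By (1.3) minimizers exist and equal $H^{-1}v+o(|v|)$ as $|v|\to\infty$. For almost every $v$ there is only one, say $h(v)$, because the conjugate of $\Phi$ is differentiable almost everywhere. With $B_\rho$ the ball of radius $\rho$, the area formula gives

$$\det K\cdot\operatorname{vol}(\Gamma\cap B_\rho)=\operatorname{vol}\{v:h(v)\in B_\rho\}=(\det H+o(1))\operatorname{vol}B_\rho\quad\text{a.s.}$$

as $\rho\to\infty$. The ratio $\operatorname{vol}(\Gamma\cap B_\rho)/\operatorname{vol}B_\rho$ lies in $[0,1]$ and has mean $q$. Bounded convergence completes the proof. □

For a subspace $V$, let $H_V$ and $K_V$ be the restrictions of the two quadratic forms, written in an orthonormal basis. Put

$$\beta_V=\inf_{0\ne h\in V}\Phi(h)/|h|^2,\qquad q_V=\det H_V/\det K_V,$$

with $\beta_V=\infty$ and $q_V=1$ if $V=\{0\}$. Apply the theorem on $V$, with the $a_i$ projected on $V$ and with $K_V-\eta I$ in place of $K$. Taking $\eta=0$, and then letting $\eta\downarrow0$, we get

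$$\operatorname{Prob}\{\beta_V\ge0\}=\operatorname{Prob}\{\beta_V>0\}=q_V. \tag{1.4}$$

## 2 ASYMPTOTIC PROBABILITY OF A SADDLE POINT

We write $\xi=(t,w)$ with $t$ real, and $f_0=\min_{1\le j\le J}g_j$ with $J\ge2$. An index $j$ is *$\delta$-active* at $(x,\xi)$ if $g_j(x,\xi)\le f_0(x,\xi)+\delta$, and *active* if this holds with $\delta=0$.

A point $\xi\in\Xi$ is *$\delta$-exceptional at $x$* if at least three indices are $\delta$-active, or if two are and $[t-\delta,t+\delta]\times\{w\}\not\subset\Xi$.

**ASSUMPTION 2.1** Regular ties.

(i) *$W$ is a compact metric space, and $\Xi\subset R\times W$ is a compact set whose sections $\Xi_w$ are intervals. On $\Xi$, $P(d\xi)=p(t,w)\,dt\,\varrho(dw)$, where $\varrho$ is a finite measure and $p$ is continuous and positive.*

(ii) *The $g_j$, and their derivatives of order at most two in $(x,t)$, are continuous on $R^n\times R\times W$.*

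(iii) *If $\xi\in\Xi$ and $j\ne k$ are both active at $(x^*,\xi)$, then $\partial_tg_j\ne\partial_tg_k$ there.*

(iv) *For some $\kappa>0$, $P\{\xi\text{ is }\delta\text{-exceptional at }x\}=O(\delta^{1+\kappa})$ as $\delta\downarrow0$, uniformly for $x$ near $x^*$.*

Only one coordinate of $\xi$ needs a density. Condition (iv) holds with $\kappa=1$ when the surfaces of ties meet each other, and the boundary of $\Xi$, transversally. An instance is $k$-means with distinct centers interior to a convex body that carries a continuous positive density. There $t$ is measured along any direction orthogonal to no difference of centers.

By compactness there are a closed ball $U$ about $x^*$ and constants $\delta_0,\theta>0$ such that, if $x\in U$, $(t,w)\in\Xi$ and $j\ne k$ are both $\delta_0$-active, then

$$|\partial_t(g_j-g_k)(x,t',w)|\ge\theta\quad\text{for }|t'-t|\le\delta_0. \tag{2.1}$$

Let $j=j(x,\xi)$ and $k=k(x,\xi)$ index the smallest and second smallest of the values $g_l(x,\xi)$, ties being broken by order. Define the *slack* and the *jump* by

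$$s(x,\xi)=(g_k-g_j)(x,\xi),\qquad a(x,\xi)=\nabla_x(g_j-g_k)(x,\xi).$$

Define a measure $\lambda$ by

$$\int\varphi\,d\lambda=\sum_{j\ne k}\int_W\sum_t\ \varphi\big(\nabla_x(g_j-g_k)\big)\,\frac{p}{|\partial_t(g_j-g_k)|}\ \varrho(dw).$$

The outer sum is over ordered pairs, and all functions are evaluated at $(x^*,t,w)$. The inner sum is over the interior points $t$ of $\Xi_w$ at which exactly $j$ and $k$ are active. This measure is symmetric and compactly supported, and it is finite by (2.1).

Ties at $x^*$ have probability zero, so we may put

$$K=E\nabla_x^2f_0(x^*,\xi)+\sum_ly_l^*\nabla^2c_l(x^*),\qquad\Lambda=\tfrac12\int aa^T\lambda(da),\qquad H=K-\Lambda .$$

We show in the Appendix that

$$L(x^*+h,y^*)=L(x^*,y^*)+\big(E\nabla_xf_0(x^*,\xi)+A^Ty^*\big)\cdot h+\tfrac12h^THh+o(|h|^2), \tag{2.2}$$

where $A=c'(x^*)$. Thus $H$ is the Hessian named in the Introduction.

**ASSUMPTION 2.2** Nondegenerate limit problem. *The set $X$ is compact and $c$ is of class $C^2$. The point $x^*$ is interior to $X$, $c(x^*)=0$, and $A$ has rank $m$. Moreover $x^*$ is the only minimizer of $L(\cdot,y^*)$ on $X$, and $H$ is positive definite.*

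Then $x^*$ is the only solution of (1.1), and the linear term in (2.2) vanishes. For some $\gamma>0$,

$$L(x,y^*)-L(x^*,y^*)\ge2\gamma|x-x^*|^2\quad\text{on }X. \tag{2.3}$$

We shrink $U$ so that it lies in the interior of $X$, $c'$ has rank $m$ on $U$, and Assumption 2.1(iv) holds on $U$.

These criteria fall within the Lipschitz framework of Dupačová and Wets (1987). By Lemma A.1 below, the oscillation of $\partial f_0(\cdot,\xi)$ on a ball of radius $d$ near $x^*$ is bounded, and is $O(d)$ outside a set of probability $O(d)$. So their Huber-type Assumptions A.2 and A.3 hold with exponents equal to one.

For an *assignment* $\sigma\in\{1,\dots,J\}^\nu$ put $F_\sigma(x)=\nu^{-1}\sum_ig_{\sigma_i}(x,\xi_i)$, and let $\sigma(x)=(j(x,\xi_i))_{i\le\nu}$. The smooth function $F_{\sigma(x)}$ majorizes $E^\nu f_0$ and touches it at $x$. Call $(x,y)$ a *Kuhn–Tucker pair* if

$$c(x)=0,\qquad\nabla F_{\sigma(x)}(x)+c'(x)^Ty=0 .$$

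Throughout, $\ell=\log^2\nu$ and $R_\nu=\log^3\nu$. The next lemma is proved in the Appendix.

**LEMMA 2.3** *Under Assumptions 2.1 and 2.2 there are sets $\Omega_\nu\subset\Xi^\nu$, with $\mu(\Omega_\nu^c)=O(\nu^{-2n})$, that have the following properties. Let $\nu\to\infty$ through any infinite set, choose any sample in each $\Omega_\nu$, and let $x_\nu\to x^*$.*

(a) *$E^\nu f_0\to Ef_0$ uniformly on $X$. At any points tending to $x^*$, the gradient and Hessian of $F_{\sigma(x_\nu)}$ tend to $E\nabla_xf_0(x^*,\xi)$ and $E\nabla_x^2f_0(x^*,\xi)$.*

(b) *If $\ell/\nu\le\delta_\nu\to0$, then $o(\nu\delta_\nu)$ of the $\xi_i$ are $\delta_\nu$-exceptional at $x_\nu$. For continuous $\varphi$ with compact support in $R^n\times[0,\infty)$,*

$$\frac1{\nu\delta_\nu}\sum_i\varphi\big(a(x_\nu,\xi_i),\,s(x_\nu,\xi_i)/\delta_\nu\big)\to\int\!\!\int_0^\infty\varphi(a,s)\,ds\,\lambda(da).$$

(c) *If the $(x_\nu,y_\nu)$ are Kuhn–Tucker pairs, then $y_\nu\to y^*$, and for large $\nu$*

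$$L^\nu(x,y_\nu)-L^\nu(x_\nu,y_\nu)\ge\gamma|x-x_\nu|^2\quad\text{for all }x\in X\text{ with }|x-x_\nu|\ge\ell/\nu .$$

Since the samples are chosen arbitrarily, these limits are uniform on $\Omega_\nu$.

Let $x^\nu$ be a measurable solution of the sampled version of (1.1). On $\Omega_\nu$ it tends to $x^*$, by (a). It also minimizes $F_{\sigma(x^\nu)}$ on the feasible set. So, for large $\nu$, it belongs to a unique Kuhn–Tucker pair $(x^\nu,y^\nu)$. Off $\Omega_\nu$ we put $y^\nu=0$.

If $(x,y)$ is a saddle point, then $x$ solves the sampled problem and minimizes $F_{\sigma(x)}+y\cdot c$ on $X$. Hence, on $\Omega_\nu$ and for large $\nu$,

$$\text{if }x^\nu\text{ is the only solution, then }(x^\nu,y^\nu)\text{ is the only possible saddle point.} \tag{2.4}$$

Let $\Sigma_1$ be the covariance matrix of $u(\xi)=\nabla_xf_0(x^*,\xi)$, which may be singular, and put

$$\mathcal J=\begin{pmatrix}H&A^T\\A&0\end{pmatrix},\qquad\Sigma=\mathcal J^{-1}\begin{pmatrix}\Sigma_1&0\\0&0\end{pmatrix}\mathcal J^{-1}.$$

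**LEMMA 2.4** *Under Assumptions 2.1 and 2.2:*

(i) *$\sqrt\nu(x^\nu-x^*,y^\nu-y^*)$ converges in law to $N(0,\Sigma)$;*

(ii) *with probability tending to one, no $\xi_i$ is $R_\nu^2/\nu$-exceptional at $x^\nu$.*

PROOF Part (i) is of the classical type, and we include the short argument. Work on $\Omega_\nu$. Put $h=x^\nu-x^*$ and $\delta=|h|+\nu^{-1/2}$, and pass to a sequence of samples along which $h/\delta\to e$.

Consider the $i$-th summand of $\nu(\nabla F_{\sigma(x^*)}-\nabla F_{\sigma(x^\nu)})(x^\nu)$, with $a$ and $s$ evaluated at $(x^*,\xi_i)$. It is bounded, and it vanishes unless $s\le C\delta$. By Lemma 2.3(b), with $o(\nu\delta)$ exceptions it equals $a\mathbf 1\{a\cdot e>s/\delta\}+o(1)$. Since $\int a(a\cdot e)_+\lambda(da)=\Lambda e$, the difference of the two gradients is $\Lambda h+o(\delta)$. The Kuhn–Tucker equations now give

$$\mathcal J\binom{h}{y^\nu-y^*}=-\binom{E^\nu u-Eu}{0}+o\big(|h|+|y^\nu-y^*|+\nu^{-1/2}\big),$$

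and (i) follows from the central limit theorem.

For (ii), let $x^{(i)}$ be a measurable solution of the problem with $\xi_i$ deleted, so that $x^{(i)}$ is independent of $\xi_i$. Then

$$\nu\big[E^\nu f_0(x^{(i)})-E^\nu f_0(x^\nu)\big]\le f_0(x^{(i)},\xi_i)-f_0(x^\nu,\xi_i)\le C|x^{(i)}-x^\nu| .$$

On $\Omega_\nu$, Lemma 2.3(c) forces $|x^{(i)}-x^\nu|<\ell/\nu$ for large $\nu$. If $\xi_i$ is $R_\nu^2/\nu$-exceptional at $x^\nu$, it is therefore $2R_\nu^2/\nu$-exceptional at $x^{(i)}\in U$. By Assumption 2.1(iv), the probability of this for some $i$ is $O(\nu(R_\nu^2/\nu)^{1+\kappa})\to0$. □

The difficulty in the main result is that $x^\nu$ is selected by the very kinks whose distribution we need. We get around it by resampling the slacks of the nearly tied observations. This redistributes the nearby kinks and hardly moves the Kuhn–Tucker pair.

**THEOREM 2.5** *Under Assumptions 2.1 and 2.2, with independent sampling:*

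(i) *$\displaystyle\mu\{L^\nu\text{ has a saddle point}\}\to\pi=\frac{\det(AK^{-1}A^T)}{\det(AH^{-1}A^T)}$.*

(ii) *Given that a saddle point exists, with probability tending to one it is unique and equals $(x^\nu,y^\nu)$. The conditional law of $\sqrt\nu(x^\nu-x^*,y^\nu-y^*)$ tends to $N(0,\Sigma)$.*

(iii) *$0<\pi\le1$, and $\pi=1$ if and only if $\Lambda H^{-1}A^T=0$.*

PROOF Let $T=\ker A$, $q=q_{R^n}$ and $\beta=\beta_{R^n}$. For positive definite $M$, the Schur complement formula gives $\det M_T/\det M=\det(AM^{-1}A^T)/\det(AA^T)$. Hence

$$\pi=q/q_T .$$

The matrix $H^{-1}-K^{-1}=K^{-1}\Lambda H^{-1}$ is positive semidefinite, and (iii) follows. We prove (i) and (ii) in four steps. Put $b=\nu^{-3/2}$ and $b'=b+\nu^{-7/4}$, and let $\nu$ be large.

*Step 1. A partition of the sample space.* Fix $z\in U$ and an assignment $\sigma$. Call $[t',t'']\times\{w\}\subset\Xi$ a *$j$-segment* if, for some $k\ne j$,

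- $\nu(g_k-g_j)(z,\cdot)$ maps it monotonically onto $[-1/R_\nu,R_\nu]$, and
- $\nu(g_l-g_j)(z,\cdot)>R_\nu$ on it for all $l\ne j,k$.

Any point of a $j$-segment determines $k$. By (2.1), distinct $j$-segments are then disjoint and have length $O(R_\nu/\nu)$.

Partition the $i$-th factor of $\Xi^\nu$ into the $\sigma_i$-segments and the remaining single points. Call the elements of the product partition *classes*. For a class $\mathcal C$, let $I$ be the set of $i$ whose factor is a segment, and $k_i$ the corresponding second index.

Given $\mathcal C$, the $\xi_i$ with $i\in I$ are independent, with densities proportional to $p$ on their segments. By (2.1) and uniform continuity, the variables

$$s_i=\nu(g_{k_i}-g_{\sigma_i})(z,\xi_i),\qquad i\in I,$$

are independent with densities $(1+o(1))/R_\nu$ on $[-1/R_\nu,R_\nu]$. The $o(1)$ is uniform.

*Step 2. The Lagrangian on one class.* Let $G$ be the set of samples in $\Omega_\nu$ for which no $\xi_i$ is $R_\nu^2/\nu$-exceptional at $x^\nu$. Then $\mu(G)\to1$. Put

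$$G_{z,\sigma}=G\cap\{|x^\nu-z|\le b,\ \sigma(x^\nu)=\sigma\}.$$

In Steps 2 and 3 we let $\nu\to\infty$ along an arbitrary sequence of triples $(z,\sigma,\mathcal C)$ such that $\mathcal C$ meets $G_{z,\sigma}$. All estimates are therefore uniform over such triples. Choose a reference sample $(\xi_i^0)$ in $\mathcal C\cap G_{z,\sigma}$, and let $(x^0,y^0)$ be its pair $(x^\nu,y^\nu)$.

We claim that $i\in I$ exactly when the number

$$\nu\min_{k\ne\sigma_i}(g_k-g_{\sigma_i})(z,\xi_i^0)=\nu s(x^0,\xi_i^0)+O(\nu^{-1/2})$$

is at most $R_\nu$. Necessity is clear. Conversely, suppose that it is at most $R_\nu$. It exceeds $-1/R_\nu$, because $s\ge0$. Since $\xi_i^0$ is not exceptional, no third index is $R_\nu^2/\nu$-active at $x^0$, and $t$ can move by $R_\nu^2/\nu$ in either direction within $\Xi$. So (2.1) provides a segment through $\xi_i^0$, which proves the claim.

Put $a_i=a(x^0,\xi_i^0)$. The claim and Lemma 2.3(b), with $\delta_\nu=R_\nu/\nu$, give

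$$R_\nu^{-1}\sum_{i\in I}\varphi(a_i)\to\int\varphi\,d\lambda\quad\text{for continuous }\varphi. \tag{2.5}$$

In particular $|I|=O(R_\nu)$.

Now take any sample in $\mathcal C$, and form the map

$$(x,y)\mapsto\big(\nabla F_\sigma(x)+c'(x)^Ty,\ c(x)\big).$$

The sample differs from the reference in $O(R_\nu)$ observations, each moved by $O(R_\nu/\nu)$. So the value of the map at $(x^0,y^0)$ is $O(R_\nu^2/\nu^2)$. By Lemma 2.3(a), on any balls shrinking to $(x^*,y^*)$ its Jacobian tends uniformly to the invertible matrix $\left(\begin{smallmatrix}K&A^T\\A&0\end{smallmatrix}\right)$. The map is therefore injective on such balls, and it has a zero $(\tilde x,\tilde y)$ with

$$|(\tilde x,\tilde y)-(x^0,y^0)|=O(R_\nu^2/\nu^2),\qquad|\tilde x-z|\le b'. \tag{2.6}$$

Let $\mathcal C'$ be the part of $\mathcal C$ on which all $s_i\ge1/R_\nu$. Its conditional probability is $1-O(1/R_\nu)$. On $\mathcal C'$ we have $\sigma(z)=\sigma(\tilde x)=\sigma$, so $(\tilde x,\tilde y)$ is a Kuhn–Tucker pair.

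Put $Z_\nu(h)=\sum_{i\in I}(a_i\cdot h-s_i)_+$. We assert that, uniformly on $\mathcal C'$ and for $0<|h|\le\ell$,

$$Q_\nu(h):=\frac{\nu^2\big[L^\nu(\tilde x+h/\nu,\tilde y)-L^\nu(\tilde x,\tilde y)\big]}{|h|^2}=\frac{\frac12h^TKh-Z_\nu(h)}{|h|^2}+o(1). \tag{2.7}$$

Indeed, the smooth function $F_\sigma+\tilde y\cdot c$ contributes $\frac12h^TKh+o(|h|^2)$ to the numerator. From this we must subtract

$$\sum_i\nu(g_{\sigma_i}-f_0)(\tilde x+h/\nu,\xi_i).$$

Since $\ell=o(R_\nu)$, the terms with $i\notin I$ vanish. For $i\in I$ only $k_i$ competes with $\sigma_i$, and the term equals $(a_i\cdot h-s_i+O(\nu^{-1/2}))_+$. If $|h|\le1/(CR_\nu)$, both this sum and $Z_\nu(h)$ vanish. Otherwise they differ by $O(R_\nu\nu^{-1/2})=o(|h|^2)$. This proves (2.7).

*Step 3. Conditional probabilities.* Given $\mathcal C$, the points $(a_i,s_i)$ are independent. Each falls in a given bounded set with probability $O(1/R_\nu)$. By (2.5), their total intensity converges vaguely to $\lambda(da)\mathbf 1\{s>0\}ds$. The Poisson limit theorem for such arrays, see Kallenberg (2002), Chapter 16, shows that they converge in law to the process of Theorem 1.2.

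Realize this convergence almost surely. Then $(Z_\nu-Z)/|h|^2\to0$ uniformly on every bounded punctured ball. Moreover (2.5) gives $EZ_\nu(h)=\frac12h^T\Lambda h+o(|h|^2)$, uniformly for $1\le|h|\le\ell$. Applying Lemma 1.1 to both $Z_\nu$ and $Z$, we obtain

$$\sup_{0<|h|\le\ell}\big|Q_\nu(h)-\Phi(h)/|h|^2\big|\to0\quad\text{in probability.}$$

Let $\beta^\nu$ be the infimum of $Q_\nu$ over $0<|h|\le\ell$. Let $\beta_T^\nu$ be the infimum over those $h$ that also satisfy $c(\tilde x+h/\nu)=0$. Every such feasible $h$ is within $o(|h|)$ of $T$. Every fixed vector of $T$ is a limit of feasible vectors, by the implicit function theorem.

The function $\Phi(h)/|h|^2$ changes uniformly little under small relative changes of $h$. This is because $\Phi$ is continuous, is quadratic near $0$, and satisfies (1.3). Consequently $(\beta^\nu,\beta_T^\nu)$ converges in law to $(\beta,\beta_T)$. Since $\beta\le\beta_T$, (1.4) yields

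$$\mu(\beta_T^\nu\ge0\mid\mathcal C)\to q_T,\qquad\mu(\beta^\nu>0\mid\mathcal C)\to q,\qquad\mu(\beta_T^\nu>0>\beta^\nu\mid\mathcal C)\to q_T-q. \tag{2.8}$$

For samples in $\mathcal C'$ these events have the following meaning.

- If the sample lies in $G_{z,\sigma}$, the injectivity in Step 2 gives $(x^\nu,y^\nu)=(\tilde x,\tilde y)$. Hence $\beta_T^\nu\ge0$.
- If the sample lies in $\Omega_\nu$ and $\beta_T^\nu>0$, Lemma 2.3(c) shows that $\tilde x$ is the only solution. So again $(x^\nu,y^\nu)=(\tilde x,\tilde y)$. By the same lemma and (2.4), a saddle point then exists if and only if $\beta^\nu\ge0$.

*Step 4. Summation.* Among the samples in $\Omega_\nu$ with a unique solution, let $S^+$ consist of those with a saddle point and $S^-$ of those without. Put $\pi^+=\pi$, $\pi^-=1-\pi$, and

$$S^\pm_{z,\sigma}=S^\pm\cap\{|x^\nu-z|\le b',\ \sigma(x^\nu)=\sigma\},\qquad N_{z,\sigma}=\Omega_\nu^c\cap\{\sigma(z)=\sigma\}.$$

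Let $\psi:R^{n+m}\to[1,2]$ be Lipschitz, and put $\Psi=\psi(\sqrt\nu(x^\nu-x^*,y^\nu-y^*))$. Let $\Psi^0$ be its value at the reference sample. By (2.6), $\Psi=\Psi^0+o(1)$ whenever $(x^\nu,y^\nu)=(\tilde x,\tilde y)$. Step 3 therefore gives

$$E_\mu\{\Psi\mathbf 1_{G_{z,\sigma}}\mid\mathcal C\}\le\Psi^0q_T+o(1),$$

$$E_\mu\{\Psi\mathbf 1_{S^\pm_{z,\sigma}}+2\cdot\mathbf 1_{N_{z,\sigma}}\mid\mathcal C\}\ge\Psi^0q_T\,\pi^\pm-o(1).$$

Because $\Psi^0q_T\ge q_T>0$, there is a deterministic sequence $\varepsilon_\nu\to0$ such that

$$E_\mu\{\Psi\mathbf 1_{S^\pm_{z,\sigma}}+2\cdot\mathbf 1_{N_{z,\sigma}}\mid\mathcal C\}\ge(\pi^\pm-\varepsilon_\nu)\,E_\mu\{\Psi\mathbf 1_{G_{z,\sigma}}\mid\mathcal C\}.$$

This inequality is trivial for classes that miss $G_{z,\sigma}$, so it holds for all classes. Average over $\mathcal C$, sum over $\sigma$, and integrate over $z\in U$:

$$\operatorname{vol}B_{b'}\;E_\mu\{\Psi\mathbf 1_{S^\pm}\}+2\operatorname{vol}U\;\mu(\Omega_\nu^c)\ge(\pi^\pm-\varepsilon_\nu)\operatorname{vol}B_b\;E_\mu\{\Psi\mathbf 1_G\}.$$

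Now $b'/b\to1$, $\mu(\Omega_\nu^c)=o(b^n)$ and $\mu(G)\to1$. Hence

$$E_\mu\{\Psi\mathbf 1_{S^\pm}\}\ge\pi^\pm E_\mu\Psi-o(1).$$

The sets $S^\pm$ are disjoint and $\pi^++\pi^-=1$, so both inequalities are equalities up to $o(1)$. The choice $\psi=1$ gives $\mu(S^\pm)\to\pi^\pm$. This proves (i) and, with (2.4), the uniqueness in (ii). General $\psi$, together with Lemma 2.4(i), gives the conditional limit law. □

**REMARK 2.6** Suppose that some constraints are inequalities $c_l\le0$. Assume that the gradients of the active constraints are independent, and that the active inequalities have $y_l^*>0$. Then Theorem 2.5(i) holds with $A$ formed from the active gradients.

To see this, compare with the problem that drops the inactive constraints and imposes the others as equalities. On $\Omega_\nu$, a saddle point $(x,y)$ of either sampled problem has $x\to x^*$. The inactive multipliers then vanish, and $y\to y^*$ by Lemma 2.3(a). Near $(x^*,y^*)$ the two sets of saddle point conditions coincide.

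## 3 AUGMENTED LAGRANGIANS, EXAMPLES

The usual remedy for a missing saddle point in (1.1) is the augmented Lagrangian

$$L_r^\nu(x,y)=L^\nu(x,y)+\tfrac r2|c(x)|^2 .$$

Let $r^\nu$ be the infimum of the $r\ge0$ for which $L_r^\nu$ has a saddle point, with $r^\nu=\infty$ if there is no such $r$. Put $\bar H=(AH^{-1}A^T)^{-1}$ and $\bar K=(AK^{-1}A^T)^{-1}$.

**THEOREM 3.1** *Under the hypotheses of Theorem 2.5, for every $r\ge0$,*

$$\mu\{r^\nu\le r\}\to\pi(r)=\frac{\det(\bar H+rI)}{\det(\bar K+rI)} .$$

*Suppose that $\pi<1$. Then $\pi(r)<1$ for all $r$, and $1-\pi(r)\sim\operatorname{tr}(\bar K-\bar H)/r$ as $r\to\infty$, so the limit law has infinite mean. In that case deterministic penalties $r_\nu\ge0$ give a saddle point with probability tending to one if and only if $r_\nu\to\infty$.*

PROOF Add $\frac r2|c|^2$ to every $g_j$. This preserves both assumptions and the measure $\lambda$, and it adds $rA^TA$ to $K$ and to $H$. We have

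$$\big(A(K+rA^TA)^{-1}A^T\big)^{-1}=\bar K+rI,$$

and likewise for $H$. By Theorem 2.5, the probability that $L^\nu_r$ has a saddle point tends to $\pi(r)$.

A saddle point remains one when $r$ increases, and $\pi(\cdot)$ is continuous. This gives the first assertion. If $\pi<1$, then $\bar K-\bar H$ is positive semidefinite and nonzero. The other assertions follow from the formula for $\pi(r)$ and the same monotonicity. □

Other smooth modifications fare no better when $\operatorname{rank}\Lambda>n-m$. One may describe the feasible set by different $C^2$ equations, or add a fixed $C^2$ function that vanishes on it. Neither change affects $\Lambda$. As long as Assumption 2.2 holds, Theorem 2.5(iii) still gives $\pi<1$.

**EXAMPLE 3.2** All values occur. Fix a positive definite $H$, a matrix $A$ of rank $m$, and any positive semidefinite $\Lambda$. Let $X$ be the unit ball and $c(x)=Ax$. Choose $\alpha>0$ and a finitely supported random vector $w$ with $|w|\le\frac12$ and $\alpha Eww^T=\Lambda$. Let $t$ be uniform on $[-1,1]$ and independent of $w$, and put

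$$f_0(x,\xi)=\tfrac12x^T(H+\Lambda)x-\alpha|t-w\cdot x|+\tfrac\alpha2 .$$

Then $Ef_0(x)=\frac12x^THx$ on $X$, both assumptions hold, and $K=H+\Lambda$. The choice $\Lambda=\vartheta H$, $\vartheta\ge0$, gives $\pi=(1+\vartheta)^{-m}$. One strictly convex quadratic limit problem is thus compatible with every $\pi\in(0,1]$.

**EXAMPLE 3.3** Restricted regression with rejection of outliers. Let the response be $w\cdot x^*+t$. Here $w$ is bounded, $Eww^T$ is nonsingular, and $t$ is an independent standard normal error with density $\phi$. For a threshold $\tau>0$ take

$$f_0(x,\xi)=\tfrac12\min\{(t-w\cdot(x-x^*))^2,\ \tau^2\}.$$

Let $X$ be compact with $x^*$ in its interior. Impose $m$ smooth restrictions that hold at $x^*$ and have independent gradients there.

For large $|t|$ the loss is constant on $X$. We may therefore move the tails of $t$ to a bounded interval, keeping the density continuous and positive, without changing the law of $L^\nu$. Both assumptions then hold, with $y^*=0$ and

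$$K=P\{|t|<\tau\}\,Eww^T,\qquad\Lambda=2\tau\phi(\tau)\,Eww^T.$$

Therefore

$$\pi=\Big(1-\frac{2\tau\phi(\tau)}{P\{|t|<\tau\}}\Big)^m ,$$

whatever the design and the restrictions. For $\tau=2$ this is about $0.774^m$. Three true restrictions already make a saddle point less likely than not.

**EXAMPLE 3.4** Two cluster centers. Let $\xi$ be uniform on $[0,1]$, let $f_0=\frac12\min_{j=1,2}(x_j-\xi)^2$, and let $X=\{0\le x_1\le x_2\le1\}$. Then

$$x^*=(\tfrac14,\tfrac34),\qquad K=\tfrac12I,\qquad\Lambda=\tfrac18\begin{pmatrix}1&1\\1&1\end{pmatrix}.$$

The constraint $x_1+x_2=1$ gives $\pi=\frac12$ and $\pi(r)=(1+8r)/(2+8r)$. The constraint $x_1=\frac14$ gives $\pi=\frac23$.

We make no assertion about criteria that also have convex kinks. The contact set in Theorem 1.2 can then meet the hyperplanes, and the area formula acquires further terms.

## APPENDIX

We prove (2.2) and Lemma 2.3. Both rest on the following description of the nearly tied observations.

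**LEMMA A.1** *Under Assumption 2.1, $P\{s(x,\xi)\le\delta\}\le C\delta$ for $x\in U$ and $\delta>0$. For continuous $\varphi$ with compact support in $R^n\times[0,\infty)$,*

$$\delta^{-1}E\varphi\big(a(x,\xi),s(x,\xi)/\delta\big)\to\int\!\!\int_0^\infty\varphi(a,s)\,ds\,\lambda(da)\quad\text{as }(x,\delta)\to(x^*,0).$$

PROOF Fix $w$, a pair $j\ne k$ and $\delta\le\delta_0$. By (2.1), the set of $t\in\Xi_w$ at which both indices are $\delta$-active meets any interval of length $\delta_0$ in a set of diameter at most $2\delta/\theta$. So $\{t\in\Xi_w:s\le\delta\}$ has length $O(\delta)$, uniformly in $w$. This proves the bound, and it allows dominated convergence in $w$.

Sections of length zero contribute nothing. Suppose that a section of positive length contains a tie at $x^*$ that involves three indices or lies at an endpoint. For small $\delta$, its $\delta$-exceptional points at $x^*$ then fill a length of at least $\delta/C$. By Assumption 2.1(iv) and Fatou's lemma, such $w$ form a $\varrho$-null set.

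Every other section has finitely many ties at $x^*$, each interior and between two indices $j,k$. For $(x,\delta)$ near $(x^*,0)$, the integrand vanishes outside small neighborhoods of these ties. In each neighborhood substitute $v=(g_k-g_j)(x,t,w)/\delta$ for $t$. In the limit, the half-lines $v>0$ and $v<0$ give the terms $(j,k)$ and $(k,j)$ in the definition of $\lambda$. □

For $x\in U$ and small $h$ put

$$D(x,h,\xi)=g_{j(x,\xi)}(x+h,\xi)-f_0(x+h,\xi).$$

An index that is active at $x+h$ is $C|h|$-active at $x$. Hence $0\le D\le C|h|$, and $D=0$ if $s(x,\xi)>C|h|$. Unless $\xi$ is $C|h|$-exceptional at $x$,

$$D(x,h,\xi)=\big(a(x,\xi)\cdot h-s(x,\xi)\big)_++O(|h|^2). \tag{A.1}$$

Apply Lemma A.1 and Assumption 2.1(iv) with $\delta=|h|$, along sequences for which $h/|h|$ converges. We get $ED(x^*,h,\xi)=\frac12h^T\Lambda h+o(|h|^2)$. Subtracting this from the Taylor expansion of $Eg_{j(x^*,\xi)}(x^*+h,\xi)+y^*\cdot c(x^*+h)$ proves (2.2).

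PROOF OF LEMMA 2.3 We start with (b). Let $x$ range over a $\nu^{-2}$-net of $U$, and $\delta$ over the multiples of $1/\nu$ in $[\ell/\nu,1]$. There are polynomially many such pairs. For a fixed $\varphi$ consider the three functions

$$\varphi\big(a(x,\xi),s(x,\xi)/\delta\big),\qquad\mathbf 1\{\xi\text{ is }\delta\text{-exceptional at }x\},\qquad\mathbf 1\{s(x,\xi)\le1/\nu\}.$$

They are bounded, and by Lemma A.1 their variances are $O(\delta)$. By Bernstein's inequality, the sum of any one of them over the sample differs from its mean by more than $\nu\delta(\log\nu)^{-1/4}$ with probability at most $2\exp(-C^{-1}\log^{3/2}\nu)$.

Take a countable family of $\varphi$ that determines vague convergence. Exclude from $\Omega_\nu$ all these deviations, for a number of the $\varphi$ that grows slowly enough with $\nu$. The excluded probability is then $O(\nu^{-2n})$. Lemma A.1 and Assumption 2.1(iv) give (b) for pairs in the net.

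For general $(x_\nu,\delta_\nu)$, pass to a nearest pair in the net. A point that is $\delta_\nu$-exceptional at $x_\nu$ is $2\delta_\nu$-exceptional at the net point, which gives the first assertion of (b). In the second, only $O(\nu\delta_\nu)$ observations contribute. Their indices $j,k$ are unchanged unless, at the net point, they have $s\le1/\nu$ or are $C\delta_\nu$-exceptional. There are $o(\nu\delta_\nu)$ of those. For the others, the arguments of $\varphi$ change by $o(1)$. This proves (b).

For (a), exclude also the samples for which $E^\nu f_0$ somewhere on $X$, or $E^\nu\nabla_xf_0(x^*,\cdot)$, or $E^\nu\nabla_x^2f_0(x^*,\cdot)$, differs from its mean by more than $\nu^{-1/4}$. By Hoeffding's inequality and a $\nu^{-1}$-net of $X$, their probability decays faster than any power of $\nu$. Exclude as well the null set of samples with a tie at $x^*$. By (b), $\sigma(x_\nu)$ and $\sigma(x^*)$ differ in $o(\nu)$ places. The derivatives of the $g_j$ are bounded and uniformly continuous on $U\times\Xi$, so (a) follows.

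For (c), part (a) and the rank condition give $y_\nu\to y^*$. Suppose that the inequality fails at points $x_\nu+h_\nu$ along a subsequence, and assume $h_\nu\to h$. If $h\ne0$, uniform convergence contradicts (2.3).

If $h=0$, then (A.1) and (b), with $\delta_\nu=|h_\nu|$, give

$$E^\nu D(x_\nu,h_\nu,\cdot)=\tfrac12h_\nu^T\Lambda h_\nu+o(|h_\nu|^2).$$

The function $F_{\sigma(x_\nu)}+y_\nu\cdot c$ has zero gradient at $x_\nu$ and Hessian $K+o(1)$ nearby. Therefore

$$L^\nu(x_\nu+h_\nu,y_\nu)-L^\nu(x_\nu,y_\nu)=\tfrac12h_\nu^THh_\nu+o(|h_\nu|^2).$$

By (2.2) and (2.3), $\frac12h_\nu^THh_\nu\ge2\gamma|h_\nu|^2$. This is again a contradiction. □
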